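# Extreme quantiles of aggregated Pareto variables: optimal rates when the marginal laws are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of $d$ variables with the same known Pareto law of index $\alpha>1$. Their copula is unknown, but coincides with an extreme-value copula above a known threshold. We study how accurately $n$ joint observations determine quantiles far enough beyond the range of the sample. For a fixed threshold, $\alpha\neq2$ and $n$ above a multiple of $d^{\alpha-1}$, the minimax relative error is of order $(d^{\alpha-1}/n)^{1/\max(2,\alpha)}$. For copulas that are extreme-value on the whole cube, $d^{\alpha-1}$ is replaced by $d^{\alpha-1}/\log d$. For $\alpha=2$ our bounds differ by the square root of a logarithm. The upper bound is attained by a U-statistic. The lower bound still holds when all tail orthant probabilities and the laws of all sub-vectors of a fixed size $k<d$ are given, unless $\alpha$ is an integer at most $k$. Empirical checkerboard and checkmin copulas are not consistent uniformly over these levels, for any deterministic choice of the partition.

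*Key words and phrases.* risk aggregation, checkmin copula, extreme-value copula, quantile estimation, minimax rate.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a vector of losses, let $S=X_1+\dots+X_d$, and let $Q_p$ be the $p$-quantile of $S$. Cuberos, Masiello and Maume-Deschamps [3] estimate $Q_p$ from known marginal laws and a small joint sample of size $n$. They plug the margins into an empirical checkerboard or checkmin copula, possibly completed by the law of a sub-vector or by probabilities of tail orthants. They leave open the choice of the partition and the value of this additional information.

Their simulations include Pareto margins, dimensions up to $100$, and levels such as $p=0.999$ with $n=80$. Their convergence result, like that of Mainik [10], bounds the absolute error on the distribution function by a term of order at least $n^{-1/2}$. It therefore says nothing when $1-p\le 1/n$. We determine what can be achieved at such levels.

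Extrapolation requires an assumption on the tail. We use the threshold model of Ledford and Tawn [9]: the copula coincides with an arbitrary extreme-value copula on $[e^{-1/\tau},1]^d$, where $\tau=0$ stands for the whole cube. The margins are Pareto with index $\alpha>1$. Then $Q_p\sim(\chi/(1-p))^{1/\alpha}$ as $p\to1$, for a constant $\chi\in[d,d^\alpha]$ that depends on the copula [1].

Mainik and Rüschendorf [11] prove asymptotic normality of an estimator of $\chi$ in fixed dimension, at a rate governed by the number of exceedances used. Concentration bounds for the empirical angular measure are given in [2], and optimal rates for the stable tail dependence function in [4]. Yuen, Stoev and Cooley [14] bound $\chi$ from extremal coefficients, without a sample. To our knowledge, the minimax rate for $\chi$ or $Q_p$ in the threshold model was not known, even for $d=2$.

Put
$$\tau_*=\max\Big(\tau,\frac1{\log d}\Big),\qquad \Delta=\frac{\tau_*\,d^{\alpha-1}}{n}.\tag{1.1}$$
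Suppose that $\Delta$ and $n(1-p)/\min(1,\tau_*)$ are below a small constant. We prove that, for $\alpha\ne2$, the minimax relative error on $Q_p$ is of order
$$\Delta^{1/\max(2,\alpha)},$$
with constants independent of $n,d,\tau$ and $p$. For $\alpha=2$ it lies between the orders $\Delta^{1/2}$ and $(\Delta\log(1/\Delta))^{1/2}$. This has three consequences.

- The sample size must grow like $\tau_*d^{\alpha-1}$, although the margins are known.
- For $\alpha>2$ the optimal rate in fixed dimension is $n^{-1/\alpha}$. This holds already for bivariate extreme-value copulas, whose dependence function can be estimated at rate $n^{-1/2}$ [6].
- The additional information of [3], with sub-vectors of a fixed size $k<d$, changes only the constants, unless $\alpha\in\{2,\dots,k\}$.

Our estimator compares two observations with their componentwise maximum. Related cancellations appear in bias correction by homogeneity [5] and in antithetic multilevel Monte Carlo [7]. Here the cancellation is exact.

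Section 2 presents the model and the behaviour of check-min-erboard copulas at extreme levels. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats the Pareto–Clayton model, and Section 6 concludes.

## 2. Extreme quantiles and copula approximations

Throughout, $d\ge2$, $|x|=\sum_jx_j$, and $\vee$ is the componentwise maximum. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\alpha$, on the order of a moment when one appears, and, in Section 4, on $k$.

### 2.1. The model

Assume that $\mathbb P(X_j>x)=(1+x)^{-\alpha}$ for $x\geq0$. Put
$$U_j=1-(1+X_j)^{-\alpha},\qquad Y_j=(-\log U_j)^{-1/\alpha}.$$
Then $\mathbb P(Y_j\le y)=e^{-y^{-\alpha}}$. The inequalities $z/(1+z)\le1-e^{-z}\le z$ give
$$(Y_j-1)_+\le X_j\le Y_j.\tag{2.1}$$

A *spectral measure* is a finite measure $H$ on $\mathbb R_+^d$ with $\int w_j^\alpha\,dH=1$ for every $j$. It defines a measure $\nu_H$ on $\mathbb R_+^d\setminus\{0\}$, an extreme-value copula $C_H$ and a constant $\chi$:
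$$\nu_H(E)=\int\!\!\int_0^\infty \mathbf 1_E(sw)\,\alpha s^{-\alpha-1}ds\,H(dw),$$
$$C_H(v)=\exp\Big(-\int\max_j(-w_j^\alpha\log v_j)\,dH\Big),\qquad \chi=\int|w|^\alpha dH .$$
We have $\nu_H(|x|>t)=\chi t^{-\alpha}$. Also $d\le\chi\le d^\alpha$, by $\sum_j w_j^\alpha\le|w|^\alpha$ and Minkowski's inequality.

When the copula is $C_H$, the vector $\mathbf Y$ is distributed as the componentwise maximum of a Poisson process $\Pi$ with intensity $\nu_H$ [8]. If $\mathbf Y'$ is an independent copy, then $2^{-1/\alpha}(\mathbf Y\vee\mathbf Y')$ has the law of $\mathbf Y$.

**Definition 1.** For $\tau\ge0$, $\mathcal E_d(\tau)$ is the set of copulas that coincide with some $C_H$ on $[e^{-1/\tau},1]^d$.

For such a copula and $b^\alpha\ge\tau$, the censored vector $\mathbf Y\vee b$ has the same law as under $C_H$. When we study functions of $\mathbf Y\vee b$, we may therefore assume that $\mathbf Y$ is the maximum of $\Pi$.

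### 2.2. The tail of the aggregated variable

Given $b>0$, set
$$u=b^{-\alpha},\qquad \|x\|=\frac{|x|}{db},\qquad h(x)=\frac1{db}\sum_j(x_j-b)_+,\qquad \rho=\frac{\chi}{(db)^\alpha}.$$
Then
$$\|x\|-1\le h(x)\le\|x\|,\qquad \int h\,d\nu_H=\frac u{\alpha-1},\qquad ud^{1-\alpha}\le\rho\le u .\tag{2.2}$$

Let $\zeta=\min(1,\rho^{1/(2\alpha)})$. Call a point $x$ of $\Pi$ *large* if $\|x\|>\zeta$, and *small* otherwise. The number $N$ of large points is Poisson with mean $\lambda=\rho\zeta^{-\alpha}$, which equals $\rho^{1/2}$ if $\rho\le1$. Their norms $\xi_i$ are independent, with $\mathbb P(\xi_i>y)=\min(1,(\zeta/y)^\alpha)$. We write $V=\xi_1+\dots+\xi_N$.

Small points will be handled with the following consequence of Wu's inequality [13, Proposition 3.1].

**Lemma 2.1.** *Let $F$ be a square integrable functional of a Poisson process with intensity $\nu$. Let $D_xF$ be the change in $F$ when the point $x$ is added. If $|D_xF|\le\beta$ and $\int(D_xF)^2\nu(dx)\le\beta^2$ almost surely, then*
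$$\mathbb P(|F-\mathbb EF|>r)\le2\exp\Big(-\frac r{2\beta}\log\big(1+\frac r\beta\big)\Big).$$
*In particular, $\mathbb E|F-\mathbb EF|^q\lesssim\beta^q$ for each $q\ge1$.*

**Proposition 2.2.** *Let $C\in\mathcal E_d(\tau)$ and $b=\max(1,\tau)^{1/\alpha}$. For $t$ above a constant depending on $\alpha$,*
$$\mathbb P(S>db\,t)=\rho t^{-\alpha}\big(1+O(1/t)\big).$$
*Consequently, if $\varepsilon_p=(\max(1,\tau)\,d^{\alpha-1}(1-p))^{1/\alpha}$ is below a constant depending on $\alpha$, then*
$$Q_p=\Big(\frac{\chi}{1-p}\Big)^{1/\alpha}\big(1+O(\varepsilon_p)\big).\tag{2.3}$$

*Proof.* Here $\rho\le u\le1$. By (2.1), $h(\mathbf Y)\le S/(db)\le1+h(\mathbf Y)$.

A single point with $\|x\|>t+1$ forces $h(\mathbf Y)>t$. Such a point exists with probability $1-\exp(-\rho(t+1)^{-\alpha})$, which gives the lower bound.

For the upper bound, note that $1+h(\mathbf Y)\le Z+V$, where $Z=1+\sum_{x\text{ small}}h(x)$. By (2.2), $\mathbb EZ\lesssim1$, and Lemma 2.1 applies to $Z$ with $\beta\asymp\zeta^{1/2}$. Taking $q=4\alpha$ gives $\mathbb P(Z>t/2)\lesssim\rho t^{-\alpha-1}$ for large $t$.

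On the event $\{Z\le t/2,\ N=r,\ Z+V>t\}$, the largest $\xi_i$ exceeds $t/(2r)$. With $W_r=Z+\xi_2+\dots+\xi_r$, this event has probability at most
$$\mathbb P(N=r)\,r\,\zeta^\alpha\,\mathbb E\max\Big(t-W_r,\frac t{2r}\Big)^{-\alpha}.$$
For $z\ge0$ we have $\max(1-z,1/(2r))^{-\alpha}\le1+O(r^\alpha z)$. Moreover $\mathbb EW_r\lesssim r$, $\zeta^\alpha\mathbb EN=\rho$ and $\mathbb EN^{\alpha+2}\lesssim\lambda$. Summing over $r\geq1$ gives $\rho t^{-\alpha}(1+O(1/t))$.

Inverting the estimate yields $Q_p=(\chi/(1-p))^{1/\alpha}+O(db)$. Since $\chi\ge d$, (2.3) follows. □

With the notation (1.1), we shall use that
$$1-p\le c\,\frac{\min(1,\tau_*)}n\quad\Longrightarrow\quad\varepsilon_p\le(c\Delta)^{1/\alpha}.\tag{2.4}$$

### 2.3. Empirical check-min-erboard copulas

Let $m$ divide $n$, and divide the cube into $m^d$ equal cells. To sample from the empirical copulas of [3], one picks an observation at random and takes the cell containing its normalized ranks. One then draws a point uniformly in this cell (checkerboard) or on its diagonal (checkmin). Let $Q_p^*$ and $Q_p^\dagger$ be the resulting quantiles of the sum. Let $D_i$ be the number of coordinates in which observation $i$ is among the $n/m$ largest.

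**Proposition 2.3.** *Fix $d$ and $\alpha$.*

1. *As $p\to1$, $(1-p)(Q_p^*)^\alpha\to d$ and $(1-p)(Q_p^\dagger)^\alpha\to\widehat\chi^\dagger:=\frac mn\sum_iD_i^\alpha$.*
2. *If $C$ is in the domain of attraction of $C_H$, $m\to\infty$ and $n/m\to\infty$, then in probability*
$$\widehat\chi^\dagger\to\chi^\dagger:=\int\!\!\int_0^\infty\#\{j:w_j>z\}^\alpha\,\alpha z^{\alpha-1}dz\,H(dw).$$
3. *For every deterministic sequence $m=m_n$, and for each of the two methods, there is an extreme-value copula for which the supremum over $p\ge1-1/n$ of the relative error does not tend to $0$ in probability.*

*Proof.* (1) In the cell of observation $i$, exactly $D_i$ losses are unbounded, and each has a tail equivalent to $mt^{-\alpha}$. They are independent for the checkerboard copula and equal for the checkmin copula. The sum thus has a tail equivalent to $mD_it^{-\alpha}$ or $mD_i^\alpha t^{-\alpha}$. Average over $i$ and use $\sum_iD_i=dn/m$.

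(2) Let $D=\#\{j:U_j>1-1/m\}$. In each coordinate, the $n/m$ largest observations and those with $U_j>1-1/m$ form nested sets. Their sizes differ in mean by at most $\sqrt{n/m}$. Also $\mathbb ED^{2\alpha}\le d^{2\alpha}/m$. Hence $\widehat\chi^\dagger-m\mathbb ED^\alpha\to0$ in probability whenever $n/m\to\infty$. As $m\to\infty$,
$$m\mathbb ED^\alpha\to\int\#\{j:x_j>1\}^\alpha d\nu_H=\chi^\dagger.$$

(3) For the checkerboard copula, take any $H$ with $\chi>d$. For the checkmin copula, pass to a subsequence on which one of three cases holds.

- If $m$ is constant, take the independence copula. Then $m\mathbb ED^\alpha>m\mathbb ED=d=\chi$.
- If $n/m$ is constant, $\widehat\chi^\dagger$ takes values in a fixed finite set, whereas $\chi$ can be any number in $[d,d^\alpha]$.
- If $m$ and $n/m$ tend to infinity, let $H$ give equal weights to the permutations of $(2,1,0,\dots,0)$. Then $\chi^\dagger/\chi=(2^{\alpha+1}-1)/3^\alpha<1$. □

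**Remark.** The limit $\chi^\dagger$ is the constant of the Tawn–Molchanov model [12] that has the same extremal coefficients as $H$. These models give the lower bounds on $\chi$ in [14].

## 3. The upper bound

### 3.1. Estimation procedure

Choose $0<u\le1/\tau$ and put $b=u^{-1/\alpha}$.

1. Use the known margins to transform the sample into $\mathbf Y^1,\dots,\mathbf Y^n$.
2. Define
$$T(y)=\frac1{db}\sum_{j=1}^d\int_b^\infty\Big(1-e^{z^{-\alpha}}\mathbf 1\{y_j\le z\}\Big)dz,\qquad \psi(t)=(t_+^\alpha-5^\alpha)_+ .$$
3. For each pair of observations, compute
$$K(y,y')=\psi(T(y))+\psi(T(y'))-2\psi\big(T(2^{-1/\alpha}(y\vee y'))\big).$$
4. Set
$$\widehat\chi=\frac{(db)^\alpha}{2\log2}\binom n2^{-1}\sum_{i<l}K(\mathbf Y^i,\mathbf Y^l),\qquad \widehat Q_p=\Big(\frac{\widehat\chi_+}{1-p}\Big)^{1/\alpha}.$$

The kernel depends only on $y\vee b$ and $y'\vee b$. With $M=e^u$, the definition of $T$ gives, for all $x,y,w\in\mathbb R_+^d$,
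$$0\le T(y\vee x)-T(y)\le Mh(x),\qquad \mathbb E\,T(\mathbf Y\vee w)=h(w).\tag{3.1}$$
The second identity explains the role of $T$: on average it recovers a point $w$ that is partly hidden by the other points. This will allow $u$ to be of order $\log d$.

### 3.2. Rate of convergence

For $0<x\le1/3$, let
$$\varphi(x)=\begin{cases}x^{1/2}&\text{if }\alpha<2,\\ (x\log(1/x))^{1/2}&\text{if }\alpha=2,\\ x^{1/\alpha}&\text{if }\alpha>2.\end{cases}$$

**Proposition 3.1.** *Let $C\in\mathcal E_d(\tau)$, $n\ge3$ and $n\rho\ge3$. Then $\mathbb E\widehat\chi=\chi$. Moreover, for an exponent $a$ depending only on $\alpha$,*
$$\mathbb E\Big|\frac{\widehat\chi}\chi-1\Big|\lesssim\varphi\Big(\frac1{n\rho}\Big)\times\begin{cases}1&\text{if }\rho\le M^{-16\alpha},\\ M^a&\text{otherwise.}\end{cases}$$

*Proof.* We treat the two cases together. In the second case, and in this proof only, $\lesssim$ may also hide a power of $M$ whose exponent depends only on $\alpha$. With this convention $\rho\asymp1$ in the second case, because $M^{-16\alpha}<\rho\le u\le M$. In both cases,
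$$\rho\lesssim1,\qquad M^2\rho^{1/(4\alpha)}\lesssim\rho^{1/(8\alpha)} .$$
A union bound gives $\mathbb P(V>t)\le(\zeta/t)^\alpha\,\mathbb EN^{\alpha+1}$. Hence, for $t>0$,
$$\mathbb P(V>t)\lesssim\rho t^{-\alpha},\qquad \mathbb EV\lesssim\rho^{1/2},\qquad \mathbb E[V^{\alpha-1}\mathbf 1_{V>t}]\lesssim\rho/t.\tag{3.2}$$

*Step 1: the small points.* Let $\mathbf Y^\circ$ be their maximum. For a fixed $w$, put $R(w)=T(\mathbf Y^\circ\vee w)-h(w)$. By (3.1), adding the large points of $\Pi$ makes this variable centred, and increases it by at most $MV$. So $|\mathbb ER(w)|\le M\,\mathbb EV$.

Adding a small point $x$ changes $R(w)$ by at most $Mh(x)\le M\zeta$. By (2.2), the integral of the squared change is at most $M^2\zeta u/(\alpha-1)$. Lemma 2.1 therefore applies with $\beta\asymp M^2\zeta^{1/2}$. Uniformly in $w$, we obtain
$$\big(\mathbb E|R(w)|^q\big)^{1/q}\lesssim M^2\rho^{1/(4\alpha)}\lesssim\rho^{1/(8\alpha)}.\tag{3.3}$$
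The same argument applies with the cut-off $2^{-1/\alpha}\zeta$ in place of $\zeta$.

*Step 2: the kernel.* Let $\Pi,\Pi'$ be independent processes with maxima $\mathbf Y,\mathbf Y'$. Let $\mathcal L,\mathcal L'$ be their sets of large points, with maxima $w,w'$ (zero for an empty set). Write $\overline V=\max(V,V')$ and $\underline V=\min(V,V')$.

The process $2^{-1/\alpha}(\Pi\cup\Pi')$ has intensity $\nu_H$. The small points of $\Pi$ and $\Pi'$ become its points of norm at most $2^{-1/\alpha}\zeta$. So, conditionally on $\mathcal L,\mathcal L'$, Step 1 applies to the three values of $T$ in $K=K(\mathbf Y,\mathbf Y')$. Call the three remainders $R,R',R''$, and put $G=2+|R|+|R'|+2|R''|$. By (2.2), the numbers
$$t=T(\mathbf Y),\qquad t'=T(\mathbf Y'),\qquad t''=2^{1/\alpha}T\big(2^{-1/\alpha}(\mathbf Y\vee\mathbf Y')\big)$$
are within $G$ of $\|w\|$, $\|w'\|$ and $\|w\vee w'\|$ respectively. Moreover,
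$$K=\psi(t)+\psi(t')-\big((t'')_+^\alpha-2\cdot5^\alpha\big)_+ .$$

If $\|w\|\ge\|w'\|$, then $|t''-t|\le\|w'\|+2G$. The mean value theorem then gives
$$|K|\lesssim(\|w\|+G)^{\alpha-1}(\|w'\|+G).$$
Also, $K=0$ if $\overline V\le1$ and $G\le3$. By symmetry,
$$|K|\lesssim G^\alpha(\overline V+1)^{\alpha-1}(\underline V+1)\big(\mathbf 1_{\overline V>1}+\mathbf 1_{G>3}\big).$$
By (3.3) with $q=16\alpha$, the conditional means of $G^{2\alpha}$ and $G^{2\alpha}\mathbf 1_{G>3}$ are $\lesssim1$ and $\lesssim\rho^2$ respectively. Therefore
$$\big(\mathbb E[K^2\mid\mathcal L,\mathcal L']\big)^{1/2}\lesssim f(V,V'):=\rho+\overline V^{\,\alpha-1}(\underline V+1)\mathbf 1_{\overline V>1}.\tag{3.4}$$
In particular, $K$ is integrable by (3.2).

*Step 3: the mean.* Write $K=\Theta+\Theta'-2\Theta''$, following the definition of $K$. By max-stability, $\Theta,\Theta',\Theta''$ have the same law. For fixed $d$ and $b$, the difference $T(\mathbf Y)-S/(db)$ is bounded. Proposition 2.2, applied to $C_H$, thus gives $\mathbb P(\Theta>z)\sim\rho/z$. Consequently,
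$$\mathbb E\big[\Theta\wedge z+\Theta'\wedge z-(2\Theta'')\wedge z\big]=2\int_{z/2}^z\mathbb P(\Theta>y)\,dy\longrightarrow2\rho\log2 .$$
The variable in brackets is bounded in absolute value by $|K|+2\min(\Theta,\Theta')$. This bound is integrable, because $\Theta$ and $\Theta'$ are independent. Dominated convergence gives $\mathbb EK=2\rho\log2$, that is, $\mathbb E\widehat\chi=\chi$.

*Step 4: the fluctuations.* Let $L=(n\rho)^{1/\alpha}$, so that $1\le L\lesssim n$. Put $K_0=K\mathbf 1_{\overline V\le L}$. By (3.2) and (3.4),
$$\mathbb E|K-K_0|\lesssim\rho/L.$$
Let $s(L)$ equal $1$, $\log(eL)$ or $L^{\alpha-2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. By (3.2),
$$\mathbb E[V^{2\alpha-2}\mathbf 1_{1<V\le L}]\lesssim\rho s(L),\qquad \mathbb E[(V+1)^2\mathbf 1_{V\le L}]\lesssim L .$$
Hence $\mathbb EK_0^2\lesssim\rho s(L)L$.

Next let $k_1=\mathbb E[K_0\mid\Pi]$. Minkowski's inequality and (3.4) give
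$$\big(\mathbb E[k_1^2\mid\mathcal L]\big)^{1/2}\lesssim\mathbf 1_{V\le L}\,\mathbb E[f(V,V')\mid V].$$
Distinguishing $V'\le V$ from $V'>V$, we get
$$\mathbb E[f(V,V')\mid V]\lesssim\rho+V^{\alpha-1}\mathbf 1_{V>1}+(V+1)\frac{\rho}{\max(V,1)} .$$
It follows that $\mathbb Ek_1^2\lesssim\rho s(L)$.

By Hoeffding's variance formula, the U-statistic with kernel $K_0$ has variance at most
$$\frac4n\mathbb Ek_1^2+\frac{2}{n(n-1)}\mathbb EK_0^2\lesssim\frac{\rho s(L)}n .$$
Dividing the errors by $\mathbb EK=2\rho\log2$, we conclude that
$$\mathbb E\Big|\frac{\widehat\chi}\chi-1\Big|\lesssim\frac1L+\Big(\frac{s(L)}{n\rho}\Big)^{1/2}\lesssim\varphi\Big(\frac1{n\rho}\Big).\qquad\square$$

**Theorem 3.2.** *There are constants $c,c_1>0$, depending only on $\alpha$, with the following property. Take $u=\min(1/\tau,\,1+c_1\log d)$. If $\Delta\le c$, then*
$$\sup_{C\in\mathcal E_d(\tau)}\ \mathbb E\ \sup_{0<1-p\le\min(1,\tau_*)/n}\Big|\frac{\widehat Q_p}{Q_p}-1\Big|\lesssim\varphi(\Delta).$$

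*Proof.* By (2.3) and (2.4), it suffices to prove that $\mathbb E|\widehat\chi/\chi-1|\lesssim\varphi(\Delta)$. We have $1/u\asymp\tau_*$, so (2.2) gives $1/(n\rho)\lesssim\Delta$. For small $c$, Proposition 3.1 applies, and it settles the case $\rho\le M^{-16\alpha}$.

In the other case, it bounds the error by a multiple of $M^{a+16\alpha}\varphi(1/n)$. Since $n\Delta\ge d^{\alpha-1}/\log d\gtrsim d^{(\alpha-1)/2}$, the definition of $\varphi$ gives
$$\varphi(\Delta)\gtrsim(n\Delta)^{1/(\alpha+1)}\varphi(1/n)\gtrsim d^{\gamma}\varphi(1/n),\qquad\gamma=\frac{\alpha-1}{2(\alpha+1)}.$$
As $M\le e\,d^{c_1}$, it is enough to take $c_1=\gamma/(a+16\alpha)$. □

**Remark.** With the simpler choice $u=\min(1/\tau,1)$, Proposition 3.1 bounds the relative error on $\chi$ by a multiple of $\varphi(\max(1,\tau)d^\alpha/(n\chi))$. This bound is free of the dimension when $\chi\asymp d^\alpha$, that is, under strong tail dependence.

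## 4. The lower bound with additional information

**Definition 2.** The *information of order $k$* on $C$ consists of the copulas of all sub-vectors of size at most $k$, together with the probabilities
$$\mathbb P(U_j\le v\text{ for all }j\in J),\qquad J\subset\{1,\dots,d\},\quad 0<v<1.$$

By inclusion–exclusion, this contains the tail information of [3, Definition 5] at every level. We construct a perturbation that leaves all of it unchanged and is seldom visible in the sample.

Fix $1\le k<d$. Let $B=\{k+1,\dots,d\}$, $0<\eta<1$ and $\delta=\eta/(d-k)$. Write $\langle w\rangle$ for the Dirac mass at $w$, and define the signed measure
$$\sigma=\sum_{A\subset\{1,\dots,k\}}(-1)^{\#A}\Big[\langle\mathbf 1_A+\delta\mathbf 1_B\rangle-(1-\delta^\alpha)\langle\mathbf 1_A\rangle-\delta^\alpha\langle\mathbf 1_{A\cup B}\rangle\Big].$$
We extend $H\mapsto\nu_H$ linearly to signed measures. Let $\nu_\sigma^b$ be the image under $x\mapsto x\vee b$ of the restriction of $\nu_\sigma$ to $\{\max_jx_j>b\}$.

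**Lemma 4.1.** *The measure $\sigma$ has the following properties.*

1. *$\int g\,d\sigma=0$ if $g$ depends on at most $k$ coordinates, or if $g(w)=\max_{j\in J}w_j^\alpha$ for any $J$.*
2. *For every $b>0$, the total variation of $\nu_\sigma^b$ is at most $2^{k+2}\delta^\alpha b^{-\alpha}$.*
3. *If $\alpha\notin\{2,\dots,k\}$, there is $\eta_0=\eta_0(\alpha,k)>0$ such that $\big|\int|w|^\alpha d\sigma\big|\gtrsim\eta$ for $\eta\le\eta_0$.*

*Proof.* (1) If $g$ does not depend on some coordinate $i\le k$, the terms indexed by $A$ and $A\triangle\{i\}$ cancel. If $g$ depends only on the first $k$ coordinates, every bracket integrates it to zero.

For $g=\max_{j\in J}w_j^\alpha$, a bracket gives $1-(1-\delta^\alpha)-\delta^\alpha$ if $J$ meets $A$. It gives $\delta^\alpha-\delta^\alpha$ if $J$ meets $B$ but not $A$, and $0$ otherwise.

(2) After censoring at $b$, the points $s(\mathbf 1_A+\delta\mathbf 1_B)$ and $s\mathbf 1_A$ coincide for $s\le b/\delta$. The remaining part of each of these two rays has mass $\delta^\alpha b^{-\alpha}$. The terms $\delta^\alpha\langle\mathbf 1_A\rangle$ and $\delta^\alpha\langle\mathbf 1_{A\cup B}\rangle$ each contribute at most $\delta^\alpha b^{-\alpha}$. Sum over the $2^k$ sets $A$.

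(3) Put $\Phi(x)=\sum_A(-1)^{\#A}(\#A+x)^\alpha$. Then
$$\int|w|^\alpha d\sigma=\Phi(\eta)-(1-\delta^\alpha)\Phi(0)-\delta^\alpha\Phi(d-k)=\Phi(\eta)-\Phi(0)+O(\eta^\alpha).$$
Apply the mean value theorem for finite differences to $x^{\alpha-1}$. For some $z\in(0,k)$,
$$\Phi'(0)=(-1)^k\alpha(\alpha-1)\cdots(\alpha-k)\,z^{\alpha-1-k}\ne0.$$
Since $\alpha>1$ and $\Phi$ does not depend on $d$, the claim follows. □

**Theorem 4.2.** *Let $\alpha>1$ and $k\ge1$, with $\alpha\notin\{2,\dots,k\}$. There is $c=c(\alpha,k)>0$ with the following property. Suppose that $d>k$, $\Delta\le1$ and $0<1-p\le c\min(1,\tau_*)/n$. Then every estimator $\widetilde Q$ based on the sample, the margins and the information of order $k$ satisfies*
$$\sup_{C\in\mathcal E_d(\tau)}\mathbb P\Big(\Big|\frac{\widetilde Q}{Q_p}-1\Big|\ge c\,\Delta^{1/\max(2,\alpha)}\Big)\ge\frac14 .$$

*Proof.* *Two spectral measures.* Let $\overline\sigma$ and $\overline H$ be the averages of $\sigma$ and of its variation $|\sigma|$ over all permutations of the coordinates. Put $\mu=\int\sum_jw_j^\alpha\,d|\sigma|$. We have
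$$1\le\mu\le\int|w|^\alpha d|\sigma|\lesssim1.$$
Let $e_1,\dots,e_d$ be the unit vectors. For $0<\epsilon\le1/2$, define
$$H_\pm=\frac12\sum_{j=1}^d\langle e_j\rangle+\frac d{2\mu}\big(\overline H\pm\epsilon\,\overline\sigma\big).$$
These measures are positive. By symmetry and Lemma 4.1(1), they are spectral measures, and $C_{H_+}$ and $C_{H_-}$ carry the same information of order $k$. Their constants satisfy $\chi_\pm\asymp d$. By Lemma 4.1(3), for $\eta\le\eta_0$,
$$|\chi_+/\chi_--1|\gtrsim\epsilon\eta .\tag{4.1}$$

*Censored Poisson processes.* Under $C_{H_\pm}$, write $\mathbf Y=\mathbf Y^{(0)}\vee\mathbf Y^{(1)}$, where the two independent vectors correspond to the two terms of $H_\pm$. The law of $\mathbf Y^{(0)}$ does not depend on the sign.

The vector $\mathbf Y^{(1)}\vee b$ is a function of a Poisson process with finite intensity $\kappa\pm\epsilon\kappa'$, where $\kappa'=\frac d{2\mu}\nu_{\overline\sigma}^b$ and $|\kappa'|\le\kappa$. For Poisson processes whose intensities have densities $g_+$ and $g_-$, the Kullback–Leibler divergence is
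$$\int\big(g_+\log(g_+/g_-)-g_++g_-\big)\le\int\frac{(g_+-g_-)^2}{g_-} .$$
Here this is at most $8\epsilon^2$ times the total variation of $\kappa'$. By Lemma 4.1(2), the divergence between the two laws of $\mathbf Y^{(1)}\vee b$ is therefore
$$\lesssim\epsilon^2d\,\delta^\alpha b^{-\alpha}\lesssim\epsilon^2\eta^\alpha d^{1-\alpha}b^{-\alpha}.\tag{4.2}$$

*Two copulas.* Suppose first that $\tau\ge1/\log d$, and take $b=\tau^{1/\alpha}$. Replace each coordinate $Y_j\le b$ by an independent draw from the law of $Y_j$ given $Y_j\le b$. The resulting copulas $C_\pm$ belong to $\mathcal E_d(\tau)$.

The operation acts coordinate by coordinate, so the laws of sub-vectors of size at most $k$ still agree. The probabilities in Definition 2 are unchanged for $v\ge v_0=e^{-1/\tau}$. For $v<v_0$ they equal $(v/v_0)^{\#J}$ times their value at $v_0$, so they also agree. An observation is now a randomization of $\mathbf Y\vee b$, and (4.2) applies with $b^{-\alpha}=1/\tau_*$.

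Suppose next that $\tau<1/\log d$, and take $C_\pm=C_{H_\pm}$. Condition on $\mathbf Y^{(0)}$ and put $b=\min_jY_j^{(0)}$. Then $\mathbf Y=\mathbf Y^{(0)}\vee(\mathbf Y^{(1)}\vee b)$, so (4.2) applies conditionally. The variable $b^{-\alpha}$ is the maximum of $d$ independent exponential variables with mean $2$. Hence $\mathbb Eb^{-\alpha}\lesssim\log d=1/\tau_*$.

In both cases $C_+$ and $C_-$ carry the same information of order $k$. The divergence between the laws of the two samples is $\lesssim\epsilon^2\eta^\alpha/\Delta$.

*Choice of the parameters.* Let $c_2>0$ be small. Take
$$(\epsilon,\eta)=\begin{cases}(c_2\Delta^{1/2},\ \eta_0)&\text{if }\alpha\le2,\\ (1/2,\ c_2\Delta^{1/\alpha})&\text{if }\alpha>2.\end{cases}$$
The divergence is then at most $1/2$. By Pinsker's inequality, every test between $C_+$ and $C_-$ errs with probability at least $1/4$ under one of them.

By (4.1), $\chi_+$ and $\chi_-$ differ in relative terms by at least a constant times $\Delta^{1/\max(2,\alpha)}$. By (2.3) and (2.4), the same holds for the two values of $Q_p$ once $c$ is small enough. After decreasing $c$, no number is within relative error $c\Delta^{1/\max(2,\alpha)}$ of both values. The estimator thus defines a test, and the theorem follows. □

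**Remark.** For $k=1$ there is no restriction on $\alpha>1$, so Theorems 3.2 and 4.2 give the rate announced in the introduction. For $k\ge2$ the exception is necessary. If $\alpha\in\{2,\dots,k\}$, then
$$\chi=\sum_{j_1,\dots,j_\alpha}\int w_{j_1}\cdots w_{j_\alpha}\,dH$$
is determined by the sub-vector laws. In that case (2.3) gives $Q_p$, without any sample, with a relative error that vanishes as $p\to1$.

## 5. Application to the Pareto–Clayton model

The main test model of [3] is $X_j=E_j/\Lambda$. Here the $E_j$ are independent standard exponential variables, and $\Lambda$ is an independent Gamma$(\alpha,1)$ variable. We do not claim that its copula belongs to $\mathcal E_d(\tau)$. It is, however, attracted to $C_H$, where $H$ is the law of $(E_j)_j/\Gamma(\alpha+1)^{1/\alpha}$. So Proposition 2.3(1)–(2) applies, and
$$\chi=\frac{\Gamma(d+\alpha)}{\Gamma(d)\Gamma(\alpha+1)}\asymp d^\alpha .$$
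For integer $\alpha$, we have $\chi^\dagger=\sum_{j_1,\dots,j_\alpha}\int\min_iw_{j_i}^\alpha\,dH$. A tuple with $r$ distinct indices contributes $r^{-\alpha}$ to this sum.

The table gives the resulting ratios of estimated to true quantile, when first $p\to1$ and then $m,n/m\to\infty$.

| $(\alpha,d)$ | $(2,2)$ | $(3,25)$ | $(2,50)$ | $(2,100)$ |
|---|---|---|---|---|
| checkerboard, $(d/\chi)^{1/\alpha}$ | 0.82 | 0.20 | 0.20 | 0.14 |
| checkmin, $(\chi^\dagger/\chi)^{1/\alpha}$ | 0.91 | 0.64 | 0.72 | 0.71 |

Both methods underestimate the most extreme quantiles, the checkmin copula by much less. Note also that $\chi\asymp d^\alpha$ in this model, whereas the copulas of Theorem 4.2 have $\chi\asymp d$. Simulations with this model therefore do not test the regime in which the lower bound arises.

## 6. Conclusion

For known Pareto margins, copulas in $\mathcal E_d(\tau)$ and $\alpha\ne2$, a small relative error $\varepsilon$ at the levels considered here requires a sample size of order
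$$\max(\tau,1/\log d)\;d^{\alpha-1}\,\varepsilon^{-\max(2,\alpha)},$$
and this size is sufficient. No deterministic choice of the partition makes check-min-erboard copulas consistent uniformly over these levels. Information of a fixed order $k<d$ changes only the constants, unless $\alpha$ is an integer at most $k$.

The following questions are not settled here.

- For $\alpha=2$, our bounds differ by a factor $\sqrt{\log(1/\Delta)}$.
- The constant in Theorem 4.2 depends on $k$, so the theorem does not give the rate when $k$ grows with $d$.
- The lower bound extends to every class containing $\mathcal E_d(\tau)$. For copulas that are only attracted to an extreme-value copula, an upper bound would need an additional bias term.
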